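\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Universal approximation property of ODENet and ResNet\\ with a fixed number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ODENets in $\R^N$ whose vector field is a single activation layer of width $N$. Kimura, Matsui and Mizuno proved that they uniformly approximate every ODENet with a Lipschitz vector field, when the weights range over all continuous functions of time. We prove that for $N\ge3$ a fixed finite-dimensional space of weights is enough. The weights can be taken piecewise constant, with a number of pieces that depends only on $N$, and not on the target, the domain, the accuracy or the activation function. This holds for every non-affine Lipschitz activation function, including ReLU, the sigmoid and $\tanh$. At most three neurons are used at a time. For ReLU, two neurons do not suffice, and the statement fails for $N\le2$. A corresponding result holds for ResNets with a fixed number of distinct blocks.
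\end{abstract}

\section{Introduction}
A deep neural network builds a complicated map by composing many simple layers. In a residual network, or ResNet \cite{HZRS16}, an input $\xi$ from a compact set $D\subset\R^N$ is transformed by
\begin{equation*}
\left\{\begin{aligned}
x^{(l+1)}&=x^{(l)}+f^{(l)}(x^{(l)})\quad(l=0,1,\ldots,L-1),\\
x^{(0)}&=\xi .
\end{aligned}\right.
\end{equation*}
When the increments are small, this recursion is an Euler scheme for a neural ordinary differential equation \cite{CRBD18},
\begin{equation}\label{ode}
\left\{\begin{aligned}
x'(t)&=f(x(t),t)\quad(0\le t\le T),\\
x(0)&=\xi .
\end{aligned}\right.
\end{equation}
The map $\xi\mapsto x(T)$ is called an ODENet. Our subject is the family of vector fields
\begin{equation}\label{form}
h(x,t)=\alpha(t)\odot\bs(\beta(t)x+\gamma(t)).
\end{equation}
Here $\alpha(t),\gamma(t)\in\R^N$ and $\beta(t)\in\R^{N\times N}$, the symbol $\odot$ is the componentwise product, and $\bs$ applies an activation function $\sigma:\R\to\R$ to each component.

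The universal approximation property (UAP) of ODENets was proved in the $L^p$-norm in \cite{LLS23,RBZ23}, and in the sup-norm with additional state variables in \cite{AKM,TG23}. Kimura, Matsui and Mizuno \cite{KMM24} showed that, without additional variables, the ODENets of \eqref{form} uniformly approximate those of all Lipschitz vector fields whenever $\sigma$ is Lipschitz and not a polynomial. Other control families are treated in \cite{CLLS25,DC23}, and Cai and Tai \cite{CT26} have characterized the nonlinear fields that give UAP together with affine controls. The number of switches of piecewise constant weights is estimated in \cite{Ela25,GRB26}, by quantities that tend to infinity as the error tends to zero.

The result closest to ours is that of Rouhvarzi and Kratsios \cite{RK25}. They approximate compactly supported diffeomorphisms isotopic to the identity by a number of autonomous flows that depends only on the dimension. Each vector field, however, is a ReLU network whose size grows with the accuracy. One autonomous flow is not enough \cite{LLZ26,RK25}. Approximation with a fixed number of parameters is known for feedforward networks with special, ``superexpressive'' activation functions \cite{MP99,Yar21}, and most of the usual activation functions are not of this kind \cite{Yar21}. It is also known for iterates of a ReLU network of fixed size, acting on an enlarged state space between affine input and output maps \cite{ZLZ23}.

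In this paper, we show that for $N\ge3$ the theorem of \cite{KMM24} holds with a number of real parameters that depends only on $N$. The architecture, the hypothesis on $\sigma$ and the norm are unchanged. The main point is that three neurons, for any such $\sigma$, form a nonlinear oscillator together with a counter of its revolutions. The period depends on the initial state, so after a long time the counter is close to a staircase function of the input. A staircase with any number of steps therefore costs a bounded number of flows, and it can read a whole table of values from one real parameter. A geometric argument then leads from functions of one variable to all diffeomorphisms. We also obtain a version for ResNets, and we show that the range $N\ge3$ cannot be enlarged.

Section \ref{sec2} fixes the notation, and Section \ref{sec3} states the results. Section \ref{sec4} constructs the staircases. Section \ref{sec5} proves the main theorems, apart from a lemma on arcs that is proved in Appendix \ref{app}.

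\section{ODENet and universal approximation property}\label{sec2}
Let $T>0$, let $D\subset\R^N$ be compact, and let $e_1,\ldots,e_N$ be the standard basis. Smooth means $C^\infty$, and all diffeomorphisms are smooth. Throughout, we assume that
\begin{equation}\label{asmp}
\sigma:\R\to\R\text{ is Lipschitz continuous and not affine.}
\end{equation}
A Lipschitz polynomial is affine, so by \cite{LLPS93} this is the assumption of \cite{KMM24}. An affine $\sigma$ produces only affine maps.

\begin{definition}[ODENet]
We write $S_f(T)$ for the map $\xi\mapsto x(T)$ defined by \eqref{ode}. For a complete, locally Lipschitz, autonomous vector field $X$, we write $\exp(X)$ for its time-one map.
\end{definition}

\begin{definition}[ODENet with $K$ pieces]
The set $\s_K$ consists of the maps
\[
\exp(h_K)\circ\cdots\circ\exp(h_1),\qquad h_k(x)=\alpha_k\odot\bs(\beta_kx+\gamma_k),
\]
where $\alpha_k,\gamma_k\in\R^N$, $\beta_k\in\R^{N\times N}$, and each $\alpha_k$ has at most three nonzero entries.
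\end{definition}

We use three sets of time-dependent vector fields, the first two of which come from \cite{KMM24}:
\begin{align*}
\F&\coloneqq\{f\in C^0(\R^N\times[0,T];\R^N)\mid f\text{ is Lipschitz in }x\text{, uniformly in }t\},\\
\h&\coloneqq\{h\text{ of the form \eqref{form}}\mid\alpha,\beta,\gamma\text{ are continuous}\},\\
\h_K&\coloneqq\{h\in\h\mid\alpha,\beta,\gamma\text{ are affine on }[\tfrac{(j-1)T}{3K},\tfrac{jT}{3K}]\text{ for }j=1,\ldots,3K\}.
\end{align*}
The corresponding sets of ODENets are $\s(\F)$, $\s(\h)$ and $\s(\h_K)$. An element of $\h_K$ is specified by $(3K+1)(N^2+2N)$ real numbers. We have
\begin{equation}\label{incl}
\s_K\subset\s(\h_K)\subset\s(\h)\subset\s(\F).
\end{equation}
For the first inclusion, assign three consecutive mesh intervals to $h_k$. On the first two, let $(\beta,\gamma)=(\beta_k,\gamma_k)$ and let $\alpha$ be $\alpha_k$ times a hat function of integral one. On the third, let $\alpha=0$ while $\beta$ and $\gamma$ move to their next values.

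\begin{definition}[Short maps]
Let $\B_K$ be the closure of $\s_K$ in $C^0(\R^N;\R^N)$ under locally uniform convergence. The maps of a given class are called short if there is a $K$, depending only on $N$, such that all of them belong to $\B_K$.
\end{definition}

The uniformity of $K$ is part of every statement that uses this word. Since $\B_K$ is closed, taking limits does not increase $K$. In particular, it is enough to approximate a map on an arbitrary cube, with $K$ independent of the cube.

\section{Main theorems}\label{sec3}
\begin{theorem}[UAP for ODENet with a fixed number of parameters]\label{main}
For every $N\ge3$ there is $K=K(N)\in\N$ such that, for every $\sigma$ satisfying \eqref{asmp} and every compact $D\subset\R^N$,
\[
\overline{\s(\F)}^{C^0(D;\R^N)}=\overline{\s_K}^{C^0(D;\R^N)}=\overline{\s(\h_K)}^{C^0(D;\R^N)}.
\]
In particular, for all $f\in\F$ and $\epsilon>0$ there is $h\in\h_K$ with
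\[
\|S_f(T)-S_h(T)\|_{C^0(D;\R^N)}<\epsilon .
\]
The common closure contains the restriction to $D$ of every orientation-preserving diffeomorphism of $\R^N$.
\end{theorem}

\begin{theorem}\label{mainLp}
Let $N\ge3$, $K=K(N)$ and $1\le p<\infty$. Then $\s_K$ and $\s(\h_K)$ are dense in $L^p(D;\R^N)$.
\end{theorem}

\begin{remark}
Theorem 3.1 of \cite{KMM24} has the infinite-dimensional set $\h$ in place of $\h_K$. Its proof imitates a wide network by rapid switching, so the number of switches grows with the accuracy. In Theorem \ref{main}, only the values of the parameters depend on the target and the accuracy. These values are very large in our construction. We do not estimate them, and we do not optimize $K(N)$.
\end{remark}

The next proposition shows that three neurons cannot be replaced by two. In particular, Theorem \ref{main} is false for $N=1$ and $N=2$.

\begin{proposition}\label{sharp}
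Let $\sigma(s)=\max\{s,0\}$, $N\ge1$ and $D=[0,1]^N$. For every $K$, some $F\in\s(\F)$ is not a uniform limit on $D$ of maps in $\s_K$ for which each $\alpha_k$ has at most two nonzero entries.
\end{proposition}
\begin{proof}
The real field with the exponential function and the restricted analytic functions is o-minimal \cite{DM94}. Hence the members of a definable family of subsets of $\R$ have a bounded number of components \cite[Chapter 3]{vdD98}.

A flow with two neurons has the form $x'=Vu_+$, where $u=Bx+c\in\R^2$ and $u_+$ is the componentwise positive part. Thus $u'=BVu_+$. By homogeneity, the polar angle of $u\ne0$ solves an autonomous Lipschitz equation, and it is at rest in the closed negative quadrant. The angle is therefore monotone, and $[0,1]$ splits into at most three intervals on each of which $u$ stays in one closed quadrant. On such an interval, $(u,x)$ solves a linear system. Nonreal eigenvalues $a\pm i\omega$ can occur only in the positive quadrant, and then a nonzero $u$ stays there for a time less than $\pi/|\omega|$.

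By the real Jordan form, the matrix exponential is definable on the matrices whose eigenvalues have imaginary parts in $[-\pi,\pi]$. Quantifying over the three time intervals, we see that the time-one map is definable jointly in the initial value and the weights. The same holds for a composition $\Phi$ of $K$ such maps. So $\{s\in[0,1]\mid\Phi_1(se_1)>s\}$ has at most $C(K,N)$ components.

Now let $F(x)=x+(2m)^{-1}\sin(mx_1)e_1$. Linear interpolation from the identity shows that $F\in\s(\F)$. If $\|F-\Phi\|_{C^0(D;\R^N)}<1/(2m)$, the above set has at least $m/(2\pi)-1$ components. This is impossible for large $m$.
\end{proof}

For ResNets, we obtain UAP with $K$ distinct blocks, each repeated many times.

\begin{theorem}\label{mainRes}
Let $N\ge3$ and $K=K(N)$. For all $f\in\F$ and $\epsilon>0$ there are $m\in\N$ and blocks $R_k(x)=x+\alpha_k\odot\bs(\beta_kx+\gamma_k)$, $k=1,\ldots,K$, whose $m$-th iterates satisfy
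\[
\|S_f(T)-R_K^{m}\circ\cdots\circ R_1^{m}\|_{C^0(D;\R^N)}<\epsilon .
\]
\end{theorem}

\section{Preliminary results}\label{sec4}
From now on $N\ge3$ and $n\coloneqq N-1$. We often omit the composition sign. The aim of this section is Theorem \ref{stair}, and we start with the rules for handling short maps.

\begin{lemma}\label{rules}
\textup{(i)} $\B_K\circ\B_L\subset\B_{K+L}$.
\textup{(ii)} If a homeomorphism of $\R^N$ belongs to $\B_K$, so does its inverse.
\textup{(iii)} $\B_K$ is invariant under conjugation by permutation matrices and invertible diagonal matrices.
\textup{(iv)} If $X_k$ and $X$ are complete, locally Lipschitz fields and $X_k\to X$ locally uniformly, then $\exp(X_k)\to\exp(X)$ locally uniformly.
\end{lemma}
\begin{proof}
Assertions (i)--(iii) are clear for $\s_K$. They pass to the closure because composition, and inversion of homeomorphisms of $\R^N$, are continuous for locally uniform convergence \cite{Are46}. Assertion (iv) follows from Gronwall's inequality, which needs only a local Lipschitz constant of $X$.
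\end{proof}

We call $\sum_{i=1}^3v_i\sigma(w_i\cdot x+c_i)$, with $v_i,w_i\in\R^N$ and $c_i\in\R$, a \emph{three-neuron field}. Since $\sigma$ is absolutely continuous and not constant, we can fix a point $b$ of differentiability with $\sigma(b)\ne0$ and $\sigma'(b)\ne0$. Then
\begin{equation}\label{lin}
\frac{\sigma(b+\eta s)-\sigma(b)}{\eta\sigma'(b)}\to s\quad\text{locally uniformly as }\eta\to0 .
\end{equation}

\begin{lemma}\label{affine}
The time-one maps of three-neuron fields and the orientation-preserving affine maps are short. Conjugation by invertible affine maps preserves shortness.
\end{lemma}
\begin{proof}
For $i\ne j$, the map $x\mapsto x+a\sigma(wx_j+b)e_i$ belongs to $\s_1$. The case $w=0$ gives the translations along $e_i$, and then \eqref{lin} shows that $x\mapsto x+ax_je_i$ belongs to $\B_2$. By Gaussian elimination, the elements of $SL_N(\R)$ are short.

If $v_1,v_2,v_3$ are independent, write $v_i=\alpha_iPe_i$ with $P\in SL_N(\R)$ and $\alpha_i\in\R$. Then $P$ conjugates an element of $\s_1$ to the time-one map of the three-neuron field. Dependent $v_i$ are obtained as a limit. By \eqref{lin}, the field $ax_1e_1$ is a limit of three-neuron fields, so the positive dilations of $x_1$ are short. This gives all orientation-preserving affine maps. The last assertion now follows from Lemma \ref{rules}(iii).
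\end{proof}

\begin{lemma}\label{mult}
The map $M(x)=(x_1,\ldots,x_n,e^{x_1}x_N)$ is short.
\end{lemma}
\begin{proof}
Write $y=x_1$ and $z=x_N$. As $\sigma$ is not affine, there is $t>0$ such that $\kappa(y)=\sigma(y+t)-\sigma(y)$ is not constant. For $\Lambda\in\R$ and $\eta>0$, consider the three-neuron system
\[
y'=1,\qquad z'=\Lambda\,\frac{\sigma(y+\eta z)-\sigma(y)}{\eta}.
\]
For initial values in a fixed compact set, $|z|\le C$ on $[0,t]$ with $C$ independent of $\eta$. Hence $|z'/z-\Lambda\sigma'(y)|\le|\Lambda|\,\omega_{C\eta}(y)$ at almost every time if $z(0)\neq0$, where
\[
\omega_\delta(y)\coloneqq\sup_{0<|s|\le\delta}\left|\frac{\sigma(y+s)-\sigma(y)}{s}-\sigma'(y)\right|.
\]
By dominated convergence, $\omega_\delta\to0$ in $L^1_{\rm loc}$ as $\delta\to0$. So the time-$t$ maps converge locally uniformly to $(y,z)\mapsto(y+t,e^{\Lambda\kappa(y)}z)$. Choose $y_0$ with $\kappa'(y_0)\ne0$. Composition with affine maps shows that
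\[
(y,z)\mapsto\bigl(y,\;e^{\Lambda(\kappa(y_0+\epsilon y)-\kappa(y_0))}z\bigr)
\]
is short. Take $\Lambda=1/(\epsilon\kappa'(y_0))$ and let $\epsilon\to0$.
\end{proof}

We call a continuous function $\psi:\R^n\to\R$ \emph{short} if the shear $x\mapsto x+\psi(x_1,\ldots,x_n)e_N$ is short. A function of one variable is regarded as a function of $x_1$.

\begin{lemma}\label{calculus}
Affine functions and $s\mapsto e^s$ are short. Shortness is preserved by linear combinations of two functions and by precomposition with affine maps of $\R^n$. For functions of one variable, it is also preserved by composition and multiplication.
\end{lemma}
\begin{proof}
Affine functions are covered by Lemma \ref{affine}. Conjugating the translation by $e_N$ with $M$ gives $e^{x_1}$. Sums correspond to compositions of shears. Nonzero multiples and invertible affine substitutions correspond to conjugations, and singular ones are limits of these.

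Let $\phi$ and $\psi$ be short functions of one variable. The map $x\mapsto x+\psi(x_2)e_1$ is short by Lemma \ref{rules}(iii). Conjugation by it shows that $\phi(x_1+\psi(x_2))$ is short, and an affine substitution gives $\phi\circ\psi$. Finally, $s^2=\lim_{\epsilon\to0}\epsilon^{-2}(e^{\epsilon s}+e^{-\epsilon s}-2)$ is short, and $4\phi\psi=(\phi+\psi)^2-(\phi-\psi)^2$.
\end{proof}

Next we study an oscillator with a counter. In the coordinates $(p,q,z)=(x_1,x_2,x_N)$, it is
\begin{equation}\label{osc}
p'=g(q),\qquad q'=-G(p),\qquad z'=W(p).
\end{equation}
We call $(g,G,W)$ \emph{admissible} in either of the following cases.
\begin{itemize}
\item[(a)] $g(q)=q$ and $G(p)=c_1\sigma(wp+d)+c_2$, and either $W=G$ or $W(p)=p$.
\item[(b)] $g=\sigma$ is strictly increasing with $\sigma(0)=0$, and $G$ and $W$ are linear combinations of the same two functions $\sigma(w_1p+d_1)$ and $\sigma(w_2p+d_2)$.
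\end{itemize}
Let $V$ be a primitive of $G$ and let $E(q)=\int_0^qg$. The energy $E(q)+V(p)$ is conserved. The function $E$ is strictly convex, has its minimum at $0$, and tends to $\infty$ as $|q|\to\infty$.

We call $a$ a \emph{turning point} if $G(a)<0$ and there is $a^*>a$ with
\[
V<V(a)\text{ on }(a,a^*),\qquad V(a^*)=V(a),\qquad G(a^*)>0 .
\]
In this case, the orbit $(p(t;a),q(t;a))$ starting from $(a,0)$ is periodic. During its least period $\tau(a)$, the coordinate $p$ increases from $a$ to $a^*$ and then decreases to $a$. For all $t,a\in\R$, we put
\[
\zeta(t;a)\coloneqq\int_0^tW(p(s;a))\,ds .
\]
The following lemma turns the time variable of \eqref{osc} into an input variable.

\begin{lemma}\label{readout}
Let $(g,G,W)$ be admissible, and let $I$ be an open interval of turning points on which $\tau$ is not constant. Then $s\mapsto\zeta(s;a)$ is short for some $a\in I$.
\end{lemma}
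\begin{proof}
Let $X_\mu=g(q)e_1-G(p)e_2+\mu W(p)e_N$ for $\mu=0,1$. We first show that the maps $\exp(tX_\mu)$, $t\in\R$, are short. In case (b), $X_\mu$ is a three-neuron field. In case (a), replace $g(q)=q$, the constant $c_2$, and $W(p)=p$ if it occurs, by
\[
\frac{\sigma(b+\eta q)-\sigma(b+\eta^2p)}{\eta\sigma'(b)},\qquad
c_2\frac{\sigma(b+\eta^2p)}{\sigma(b)},\qquad
\frac{\sigma(b+\eta^2p)-\sigma(b)}{\eta^2\sigma'(b)},
\]
respectively. The new field converges to $X_\mu$ as $\eta\to0$. It is the sum of a three-neuron field independent of $z$ and a constant multiple of $e_N$. The latter only composes the flow with a translation, so the claim follows.

The map $\exp(-tX_0)\exp(tX_1)$ is a shear by a function of $(p,q)$ whose value at $(a,0)$ is $\zeta(t;a)$. Hence $a\mapsto\zeta(t;a)$ is short, uniformly in $t$.

The flow is locally Lipschitz in $(t,a)$, and the orbit returns to the line $q=0$ transversally because $G(a)<0$. Thus $\tau$ and $\Theta(a)\coloneqq\zeta(\tau(a);a)$ are locally Lipschitz on $I$. Since $\tau$ is not constant, there is $a\in I$ at which both are differentiable and $\tau'(a)\ne0$. For $k\in\N$, put $a_k=a-s/(k\tau'(a))$. Then $k\tau(a)=k\tau(a_k)+s+o(1)$ as $k\to\infty$, and periodicity gives
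\begin{align*}
\zeta(k\tau(a);a_k)&=k\Theta(a_k)+\zeta(s+o(1);a_k)\\
&=k\Theta(a)-\frac{\Theta'(a)}{\tau'(a)}\,s+\zeta(s;a)+o(1),
\end{align*}
locally uniformly in $s$. The left-hand side is a short function of $s$, uniformly in $k$. Subtract the affine terms and let $k\to\infty$.
\end{proof}

For $0<\eta<1/6$, an \emph{$\eta$-staircase} is a continuous nondecreasing function $Z:\R\to\R$ with
\[
Z(s+1)=Z(s)+1\quad(s\in\R),\qquad|Z(s)|\le\eta\quad(\eta\le s\le1-\eta).
\]
Let $a$ be a point given by Lemma \ref{readout}, and write $\tau=\tau(a)$. Suppose that $W\ge W_0$ on its orbit for a constant $W_0$, and that a time interval $J$ satisfies
\begin{equation}\label{crit}
|J|\ge(1-2\eta)\tau,\qquad\int_J(W-W_0)\,dt\le\eta A,\qquad A\coloneqq\int_0^\tau(W-W_0)\,dt>0 .
\end{equation}
If $t_0$ is the left end of $J$, then
\[
Z(s)=\frac1A\int_{t_0}^{t_0+\tau(s-\eta)}\bigl(W(p(t;a))-W_0\bigr)\,dt
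\]
is a short $\eta$-staircase. We obtain \eqref{crit} in two ways. In the first, the orbit lingers near a saddle. In the second, it bounces off a steep wall.

\begin{lemma}\label{saddle}
Let $\omega>0$ and $\rho$ be Lipschitz on $[p_1,p_3]$, with $\max\rho>\max\{\rho(p_1),\rho(p_3)\}$. Fix $g$ and $W$, with $W$ strictly increasing. Suppose that for every $c\in\R$ there is an admissible $(g,G,W)$ with $G=\omega\,(c-\rho)$ on $[p_1,p_3]$. Then short $\eta$-staircases exist for all $\eta$.
\end{lemma}
\begin{proof}
Let $p_2$ be the first maximum point of $\rho$. A Lipschitz function maps both its non-differentiability set and the zero set of its derivative to null sets. So we can take $c<\rho(p_2)$, as close to $\rho(p_2)$ as we wish, such that $\rho'$ exists and is nonzero on $\rho^{-1}(c)$. At every zero of $G$ in $[p_1,p_3]$, the derivative $G'$ then exists and is nonzero, and $V$ has a strict local extremum.

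Let $p_0$ be the last point of $[p_1,p_2]$ with $\rho(p_0)=c$, and normalize $V(p_0)=0$. Then $V<0$ on $(p_0,p_2]$. As $c\uparrow\rho(p_2)$, we have $p_0\to p_2$ and
\[
V(p_3)\to\int_{p_2}^{p_3}\omega\,(\rho(p_2)-\rho)\,dp>0 .
\]
Fix $c$ with $V(p_3)>0$, and let $r=\inf\{p>p_0\mid V(p)>0\}$. The point $r$ is not a strict local extremum of $V$, so $G(r)>0$. Let $l$ be the last zero of $V$ in $[p_0,r)$. It is either $p_0$ or a local maximum of $V$. Therefore
\[
V(l)=V(r)=0,\quad V<0\text{ on }(l,r),\quad G(l)=0,\quad G'(l)<0,\quad G(r)>0 .
\]
Every $a>l$ close to $l$ is a turning point, and $a^*\to r$ as $a\downarrow l$.

Put $W_0=W(l)$. These orbits cross a fixed compact subinterval of $(l,r)$ with bounded speed, so $A$ in \eqref{crit} is at least a constant $A_0>0$. Since $G'(l)<0$, there is $C$ with $0\le W-W_0\le-CG$ on $[l,l+\delta]$ for all small $\delta$. For $a<l+\delta$, let $J$ be the maximal time interval around $0$ on which $p\le l+\delta$. Then
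\[
\int_J(W-W_0)\,dt\le C\int_Jq'\,dt=C(q_+-q_-),
\]
where the end values $q_\pm$ satisfy $E(q_\pm)\le-V(l+\delta)$. Fix $\delta$ so small that this bound is at most $\eta A_0$.

Now let $a\downarrow l$. Since $(l,0)$ is an equilibrium, $|J|\to\infty$. The remaining time $\tau-|J|$ stays bounded, because outside $J$ the speed $|p'|$ is bounded below except near $p=r$, where $|q'|$ is bounded below. Hence \eqref{crit} holds for all $a$ in some interval $(l,l+\epsilon)$. The period is unbounded on this interval, so Lemma \ref{readout} applies.
\end{proof}

\begin{lemma}\label{wall}
Let $(g,G_k,G_k)$, $k\in\N$, be admissible. Suppose that each $G_k$ is nondecreasing with $G_k(-1)\ge-1$, that $G_k(0)\to-1$, and that $G_k(p)\to\infty$ for every $p>0$. Then short $\eta$-staircases exist for all $\eta$.
\end{lemma}
\begin{proof}
Normalize $V(0)=0$. All limits below are for $k\to\infty$ and are uniform in $a\in[-1,-1/2]$. We have $G_k\to-1$ uniformly on $[-1,0]$, so $V(a)\to|a|$. As $V$ is convex, $a$ is a turning point for large $k$, and $0<a^*\to0$.

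Let $J$ be the maximal time interval around $0$ on which $p\le0$. On $J$ we have $q'=1+o(1)$. Hence $|J|\to d(a)$, the distance between the two solutions of $E(q)=|a|$.

Fix $\delta>0$ with $E(\pm\delta)\le1/4$. In one period, the time spent in $\{p>0,\ |q|\ge\delta\}$ is at most $2a^*/\min|g(\pm\delta)|$. On the arc where $p>0$ and $|q|<\delta$, we have $V(p)\ge1/5$ for large $k$, and convexity gives $G_k(p)\ge V(p)/p\ge1/(5a^*)$. The time spent there is at most $10\delta a^*$. Thus $\tau(a)-|J|\to0$ and $\tau(a)\to d(a)$.

Since $d(-1)>d(-1/2)$, the period is not constant on $(-1,-1/2)$ for large $k$. Take $W_0=-1$. Then $\int_J(G_k+1)\,dt\to0$, while $A=\int_0^\tau(1-q')\,dt=\tau$. So \eqref{crit} holds for large $k$, and Lemma \ref{readout} applies.
\end{proof}

\begin{theorem}\label{stair}
There is a $K$, depending only on $N$, such that for every $\sigma$ satisfying \eqref{asmp} and every $\eta\in(0,1/6)$, the shear by some $\eta$-staircase belongs to $\B_K$.
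\end{theorem}
\begin{proof}
We show that Lemma \ref{saddle} or Lemma \ref{wall} always applies. The sets $\s_K$ do not change if $\sigma$ is replaced by $c\,\sigma(w\,\cdot+d)$ with $c,w\ne0$, and we use such replacements freely.

\emph{Case 1: $\sigma$ is not monotone.} There are three points such that the value of $\sigma$ at the middle one is strictly above, or strictly below, the other two values. Apply Lemma \ref{saddle} with $\omega=1$, $\rho=\pm\sigma$, $g(q)=q$ and $W(p)=p$.

In the remaining cases we may assume that $\sigma$ is nondecreasing.

\emph{Case 2: $\sigma$ is not a bijection of $\R$.} If $\sigma$ is not surjective, we may assume that $c_0=\inf\sigma$ is finite. Put
\[
G_k(p)=\frac{\sigma(k^2p-k)-c_0}{\sqrt{\sigma(-k)-c_0}+1/k}-1 .
\]
If $\sigma$ is surjective, it equals a constant $c_0$ on some maximal interval $[d-w,d]$ with $w>0$, and we put $G_k(p)=k(\sigma(wp+d)-c_0)-1$. In both situations, Lemma \ref{wall} applies with $g(q)=q$.

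We are left with increasing bijections, which we normalize by $\sigma(0)=0$ and $\sigma(1)=1$.

\emph{Case 3: for some affine $\ell$, the ratio $\sigma(\ell(p))/\sigma(p)$ is not monotone on $(0,\infty)$.} Apply Lemma \ref{saddle} on a compact subinterval of $(0,\infty)$, with $g=\omega=W=\sigma$ and $\rho=\pm(\sigma\circ\ell)/\sigma$. Here $G=c\sigma\mp\sigma\circ\ell$, so the triple is of type (b).

\emph{Case 4: all these ratios are monotone.} Fix $\lambda\in\R$ and put $\psi(p)=\sigma^{-1}(\sigma(\lambda)\sigma(p))$. Given $0<p_1<p_2$, let $\ell$ be the affine function that agrees with $\psi$ at $p_1$ and $p_2$. The ratio $(\sigma\circ\ell)/\sigma$ equals $\sigma(\lambda)$ at both points, hence between them. So $\psi=\ell$ on $[p_1,p_2]$. It follows that $\psi$ is affine on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)=\lambda$. This means that
\[
\sigma(\lambda p)=\sigma(\lambda)\sigma(p)\qquad(\lambda\in\R,\ p\ge0).
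\]
Thus $\sigma$ is a power on $(0,\infty)$, and the exponent is $1$ by \eqref{asmp}. Taking $\lambda=-1$ gives $\sigma(p)=\kappa p$ for $p<0$, where $\kappa>0$ and $\kappa\ne1$. Replacing $\sigma$ by $-\sigma(-\,\cdot)/\kappa$ if necessary, we may assume that $\kappa<1$. The function
\[
G_k(p)=\kappa^{-1}\sigma(kp-1)+\sigma(-kp)
\]
equals $-1$ for $p\le0$ and has slope at least $k(1-\kappa)$ for $p>0$. Lemma \ref{wall} applies with $g=\sigma$.

In every case, the staircase is obtained by affine operations from one function given by Lemma \ref{readout}. The bound $K$ is therefore independent of $\sigma$ and $\eta$.
\end{proof}

\section{Proofs of the main theorems}\label{sec5}
A \emph{coordinate map} is an orientation-preserving diffeomorphism of $\R^N$ that changes only one coordinate. A \emph{level map} is one that leaves at least one coordinate unchanged. We prove in three steps that continuous functions of one variable, coordinate maps and level maps are short. We then pass to all orientation-preserving diffeomorphisms. In each step, the number of maps that we compose is bounded in terms of $N$.

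\subsection{Proof that functions of one variable are short}\label{step1}
We use the extraction of digits by the floor and exponential functions from \cite{SYZ21}, and the median of shifted approximations from \cite{LSYZ21}.

Let $Z$ be a short $\eta$-staircase. As $\eta\to0$, the function $s\,(1+Z(s/(2R)))$ converges to $\max\{s,0\}$ uniformly on $[-R,R]$. Hence $\max\{s,0\}$ is short. By Lemma \ref{calculus}, so is the pointwise median of three short functions of one variable.

Let $\psi$ be continuous. After affine changes, it suffices to approximate $\psi$ on $[0,1]$ when $0\le\psi<1$ there. For an integer $m\ge2$, put
\[
d_k=\lfloor m\psi(k/m)\rfloor\quad(0\le k\le m),\qquad\theta=\sum_{k=0}^md_km^{-k-1}+\tfrac12m^{-m-1}.
\]
None of the numbers $\theta m^k$, $0\le k\le m+1$, is an integer, and $\lfloor\theta m^{k+1}\rfloor-m\lfloor\theta m^k\rfloor=d_k$ for $0\le k\le m$. So for small $\eta$, the short function
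\[
u(y)=m^{-1}Z(\theta m^{y+1})-Z(\theta m^{y})
\]
satisfies $|u(y)-\psi(k/m)|<2/m$ at $y=k$, for $0\le k\le m$. By continuity, there is $\tilde\eta\in(0,1/6)$ such that the same inequality holds for $|y-k|\le\tilde\eta$.

Let $\tilde Z$ be a short $\tilde\eta$-staircase, and put $\psi_j(s)=u(\tilde Z(ms+j/3))$ for $j=0,1,2$. For each $s\in[0,1]$, at least two of the numbers $ms+j/3$ have distance at least $\tilde\eta$ from $\Z$. For these $j$ and $k=\lfloor ms+j/3\rfloor$, we have $|\psi_j(s)-\psi(k/m)|<2/m$ and $|s-k/m|\le1/m$. Hence the median of $\psi_0,\psi_1,\psi_2$ converges uniformly to $\psi$ as $m\to\infty$, and $\psi$ is short.

\subsection{Proof that coordinate maps are short}\label{step2}
Write points as $(x,z)\in\R^n\times\R$. After permuting the coordinates, it suffices to treat maps $(x,z)\mapsto(x,\phi(x,z))$. We say that such a map has \emph{order $k$} if $\phi$ depends only on $x_1,\ldots,x_k,z$. We call it \emph{$z$-affine} if $\phi=e^{a(x)}z+c(x)$.

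\begin{lemma}\label{addvar}
Let $2\le k\le n$. If the maps of order $k-1$ are short, so are those of order $k$. The same implication holds for $z$-affine maps.
\end{lemma}
\begin{proof}
We first reduce to flows on a given cube $[-R,R]^N$. There, a $z$-affine map is a product of two maps $\exp(ve_N)$, with $v=a(x)z$ and $v=c(x)$, where $a,c\in C_c^\infty(\R^k)$. For a general $\phi$, take a smooth nondecreasing $\theta$ that equals $0$ for $z\le R$ and $1$ for $z\ge R+1$. Put $L=2R+1$ and
\[
\Psi(x,z)=\bigl(x,\;(1-\theta(z))z+\theta(z)(\phi(x,z-L)+L')\bigr).
\]
For large $L'$, this is a diffeomorphism of $\{|x_1|,\ldots,|x_k|<R+1\}$. The time-one map of $\Psi_*(Le_N)$ equals $(x,\phi(x,z)+L')$ on the cube. After a cutoff and a translation, we again need only treat $\exp(ve_N)$, now with $v\in C_c^\infty(\R^{k+1})$.

Write $s=x_1$ and $y=x_k$, and suppress $x_2,\ldots,x_{k-1}$. Enlarge $R$ so that $v=0$ for $|s|\ge R$. Take a finite smooth partition of unity $(\chi_i)$ on $[-R,R]$ whose supports have diameter at most $\delta$ and are disjoint for indices of equal parity. Choose $y_i\in\supp\chi_i$. With sums over $i\equiv j\pmod2$, put
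\[
\chi^j=\sum\chi_i,\qquad v^j(s,y,z)=\sum\chi_i(y)\,v(s,y_i,z)\qquad(j=0,1).
\]
On the cube, $\exp(ve_N)=\exp(\chi^1ve_N)\exp(\chi^0ve_N)$. Moreover, $v^j-\chi^jv=O(\delta)$ on bounded sets, and these functions are Lipschitz in $z$ uniformly in $\delta$. By Gronwall's inequality, it suffices to treat each $\exp(v^je_N)$.

Choose a smooth $\psi$ that equals $2Ri$ on $\supp\chi_i$ for $i\equiv j$, and put $\tilde v(s,z)=\sum_iv(s-2Ri,y_i,z)$. Then
\[
v^j(s,y,z)=\chi^j(y)\,\tilde v(s+\psi(y),z)\qquad(|s|\le R).
\]
The shear $s\mapsto s+\psi(y)$ is short by Section \ref{step1}, so it remains to treat $\exp(\chi^j(y)\tilde v(s,z)e_N)$. Solve
\[
\partial_s\phi_\epsilon(s,z)=\epsilon^{-1}\tilde v(s,\phi_\epsilon(s,z)),\qquad\phi_\epsilon(0,z)=z .
\]
The function $\phi_\epsilon$ defines a map $\Phi_\epsilon$ of order $k-1$, which is $z$-affine if $v$ is affine in $z$. Let $U_\epsilon$ be the short shear $s\mapsto s+\epsilon\chi^j(y)$. Then
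\[
\Phi_\epsilon U_\epsilon\Phi_\epsilon^{-1}=\exp\bigl(\chi^j(y)(\epsilon e_1+\tilde ve_N)\bigr)
\]
is short, and we let $\epsilon\to0$.
\end{proof}

Conjugating $M$ by the shear $x_1\mapsto x_1+a(x_2)$ and composing with $M^{-1}$ gives $z\mapsto e^{a(x_2)}z$. Together with Section \ref{step1}, this shows that the $z$-affine maps of order $1$ are short. By Lemma \ref{addvar}, all $z$-affine maps are short.

Now consider a general map of order $1$. Suppress $x_1$, write its last component as $\phi(z)$, and put $y=x_2$. The maps
\[
(y,z)\mapsto(\phi(z)+\epsilon\phi'(z)y,\,z),\qquad
(y,z)\mapsto(y,\,z-\phi^{-1}(y)),\qquad
(y,z)\mapsto(-z/\epsilon,\,y)
\]
are short for $\epsilon>0$. Applied in this order, they give $(y,\phi(z))+O(\epsilon)$ on compact sets. So the maps of order $1$ are short, and Lemma \ref{addvar} gives all coordinate maps.

\subsection{Proof that level maps are short}\label{step3}
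The first lemma is the standard factorization near the identity; see \cite{TITOIS20}.

\begin{lemma}\label{near}
If $u:\R^N\to\R^N$ is smooth and $\Lip(u)\le1/2$, then $\id+u$ is a short diffeomorphism.
\end{lemma}
\begin{proof}
The maps $F_k=\id+\sum_{i\le k}u_ie_i$ are orientation-preserving diffeomorphisms, and each $F_kF_{k-1}^{-1}$ is a coordinate map.
\end{proof}

In the next lemma, the matrix may rotate any number of times as $z$ varies. The proof is a form of the belt trick.

\begin{lemma}\label{frame}
For smooth $A:\R\to GL_n^+(\R)$ and $a:\R\to\R^n$, the map $(x,z)\mapsto(A(z)x+a(z),z)$ is short.
\end{lemma}
\begin{proof}
The translation by $a(z)$ is a product of $n$ coordinate maps. The same is true of a triangular $A(z)$ with positive diagonal. By the Gram--Schmidt process, we may assume that $a=0$ and $A(z)\in SO(n)$.

Let $\nu(z)$ be a smooth path of unit vectors, and let $c(z)=e^{\Lambda z}\nu(z)$ with $\Lambda>0$. Take a smooth $\psi$ that equals $\Lambda^{-1}\log|x|$ near $c([-R,R])$. Apply in turn the short maps
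\[
(x,z)\mapsto(\epsilon x+c(z),z),\quad(x,z)\mapsto(x,z-2\psi(x)),\quad(x,z)\mapsto\bigl(\epsilon^{-1}(x-c(-z)),z\bigr).
\]
Since $\psi(c(z))=z$, their composition converges on $[-R,R]^N$, as $\epsilon\downarrow0$, to
\[
\bigl(x-2c'(z)\,(\nabla\psi(c(z))\cdot x),\,-z\bigr)=\bigl(x-2(\nu+\Lambda^{-1}\nu')(\nu\cdot x),\,-z\bigr).
\]
Letting $\Lambda\to\infty$, we find that $(x,z)\mapsto((I-2\nu(z)\nu(z)^\top)x,-z)$ is short. Composing two such maps proves the lemma when $A$ is a product of two smooth paths of reflections.

A smooth path in $SO(2)$ is such a product, as one sees by lifting its angle to $\R$. For $n\ge3$, the curve $A(z)e_n$ is a null set in the unit sphere, so it misses some unit vector $\nu_0\ne e_n$. The reflection along $A(z)e_n-\nu_0$, followed by the reflection along $\nu_0-e_n$, sends $A(z)e_n$ to $e_n$. By induction, $A$ is a product of $n-1$ pairs of paths of reflections.
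\end{proof}

We shall use the following two reductions here and in Section \ref{step4}.

\emph{Dilation.} Let $F$ be a diffeomorphism and $Q$ a cube, and let $\delta_\lambda$ multiply the first $k$ coordinates by $\lambda>1$. By cutting off the fields $(\log\lambda)x_je_j$, we obtain a product $\Delta$ of $k$ maps $\exp(v_je_j)$, with $v_j\in C_c^\infty(\R^N)$, that equals $\delta_\lambda$ on $\delta_\lambda^{-1}(Q)$. Then
\begin{equation}\label{dil}
F=(F\Delta F^{-1})\circ(F\delta_\lambda^{-1})\quad\text{on }Q .
\end{equation}

\emph{Splitting into tubes.} Fix a smooth $3$-periodic function $\chi$, supported in $3\Z+(-1,1)$, with $\chi(s)+\chi(s-3/2)=1$. Given $v\in C_c^\infty((-R,R)^N)$ and radii $r_2,\ldots,r_N\in(0,1)$, expand
\[
v=v\prod_{j=2}^N\bigl(\chi(x_j/r_j)+\chi(x_j/r_j-3/2)\bigr)
\]
into $2^n$ \emph{parts}. The factors do not depend on $x_1$, so $\exp(ve_1)$ is the product of the corresponding flows of the parts. Each part is supported in the interiors of finitely many disjoint \emph{tubes}
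\[
[-R,R]\times\prod_{j=2}^N[y_j-r_j,y_j+r_j]\subset[-R-2,R+2]^N,
\]
where $y_j$ ranges over a translate of $3r_j\Z$. The same can be done in any coordinate direction.

\medskip
Let $F(x,z)=(f(x,z),z)$ be a level map, and use \eqref{dil} with $k=n$. Put $L(x,z)=(f(0,z)+D_xf(0,z)x,z)$. As $\lambda\to\infty$, the map $\delta_\lambda L^{-1}F\delta_\lambda^{-1}$ converges to the identity in $C^1$ on compact sets. By a cutoff and Lemmas \ref{near} and \ref{frame}, $F\delta_\lambda^{-1}$ agrees on $Q$ with a short map for large $\lambda$. By the symmetry among $x_1,\ldots,x_n$, it remains to show that $F\exp(ve_1)F^{-1}$ is short for $v\in C_c^\infty((-R,R)^N)$. We do this by tilting the tubes and placing them at different heights.

Write $x=(x_1,w)$. Let $r\in(0,1)$ be small, depending only on $F$ and $R$. We split $v$ with radius $r$ in the variables $w$ and radius $r/\Lambda$ in $z$, where $\Lambda$ is chosen as follows. For each of the $2^{n-1}$ families of cubes in the variables $w$, take a smooth $\psi(w)$ that is constant on each cube, with values at least $2R+10$ apart. Take $\kappa\in C_c^\infty(\R^N)$ equal to $x_1+\psi(w)$ on $[-R-4,R+4]^N$. Choose $\Lambda\ge1/r$ larger than $\sup|\partial_z(\kappa\circ F^{-1})|$ for all these $\kappa$.

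Fix one part, call it $v$ again, and let $(w_i,z_i)$ be the centers of the cross-sections of its tubes. Choose a smooth nondecreasing $\varphi$, constant on each interval $|z-z_i|\le r/\Lambda$, with increments so large that the numbers
\[
c_i=\psi(w_i)+\Lambda z_i+\varphi(z_i)
\]
are at least $2R+10$ apart. By the choice of $\Lambda$,
\[
\Psi(x,z)=\bigl(x,\;\Lambda z+\varphi(z)+\kappa(F^{-1}(x,z))\bigr)
\]
is a coordinate map. For $j=1,2$, let $Q_i^j=[-j,j]^n\times[c_i-R-j,c_i+R+j]$. The boxes $Q_i^2$ are disjoint. Define affine maps
\[
P_i(\xi,c_i+t)=\bigl((t,w_i)+r\xi,\;z_i-r\xi_1/\Lambda\bigr).
\]
The set $P_i(Q_i^1)$ contains the $i$-th tube and meets no other, and $(P_i)_*e_N=e_1$. On $Q_i^1$, we have
\begin{equation}\label{tilt}
\Psi FP_i(\xi,c_i+t)=\bigl(f(P_i(\xi,c_i+t)),\;c_i+t\bigr).
\end{equation}

Since $GL_n^+(\R)$ is connected, there is a map $\tilde L$ as in Lemma \ref{frame} with
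\[
a(c_i+t)=f(t,w_i,z_i),\qquad A(c_i+t)=rD_xf(t,w_i,z_i)\qquad(|t|\le R+2)
\]
for all $i$. By Taylor's formula, the right-hand side of \eqref{tilt} equals $\tilde L\circ(\id+u_i)$ on $Q_i^2$, where
\[
\|u_i\|_{C^1(Q_i^2)}\le C(r+1/\Lambda)\le2Cr
\]
and $C$ depends only on $F$ and $R$. Cut off each $u_i$ between $Q_i^1$ and $Q_i^2$, and add the results. For small $r$, Lemma \ref{near} then gives a short diffeomorphism $\Phi$ that equals $\Psi FP_i$ on every $Q_i^1$.

Let $\tilde v=v\circ P_i$ on $Q_i^1$, and let $\tilde v=0$ outside these boxes. This function is smooth, and $\Phi_*(\tilde ve_N)=(\Psi F)_*(ve_1)$. Hence
\[
F\exp(ve_1)F^{-1}=\Psi^{-1}\Phi\exp(\tilde ve_N)\Phi^{-1}\Psi .
\]
As $\exp(\tilde ve_N)$ is a coordinate map, the right-hand side is short. Thus all level maps are short.

\subsection{Completion of the proof of Theorem \ref{main}}\label{step4}
Two more lemmas are needed. The second is proved in Appendix \ref{app}.

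\begin{lemma}\label{transv}
Let $F$ be a diffeomorphism of $\R^N$ and let $v\in C_c^\infty(\R^N)$. If one component of $\partial_jF$ has no zero on $\supp v$, then $F\exp(ve_j)F^{-1}$ is short.
\end{lemma}
\begin{proof}
We may assume that it is the last component. Put $Y=F_*e_j$. Take a smooth field $X$ with $X_N\equiv1$ that equals $Y/Y_N$ on $F(\supp v)$ and $e_N$ outside a compact set. Then $F_*(ve_j)=aX$ for some $a\in C_c^\infty(\R^N)$. The map $\Phi(x,z)=\exp(zX)(x,0)$ is a level map with $\Phi_*e_N=X$. Hence $\exp(aX)=\Phi\exp((a\circ\Phi)e_N)\Phi^{-1}$ is short.
\end{proof}

\begin{lemma}\label{arc}
For every smooth embedding $\Gamma:[0,1]\to\R^N$, there is a short diffeomorphism $\Psi$ such that the last coordinate of $\Psi\circ\Gamma$ has positive derivative.
\end{lemma}

Let $F$ be an orientation-preserving diffeomorphism of $\R^N$, and use \eqref{dil} with $k=N$. Let $L$ be the affine Taylor polynomial of $F$ at $0$. Then $\delta_\lambda L^{-1}F\delta_\lambda^{-1}\to\id$ in $C^1$ on compact sets, so $F\delta_\lambda^{-1}$ agrees on $Q$ with a short map for large $\lambda$. By symmetry, it remains to treat $F\exp(ve_1)F^{-1}$ for $v\in C_c^\infty((-R,R)^N)$.

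By uniform continuity, there is $r\in(0,1)$ with the following property. For each $j$ and each cube of side $3r$ that meets $[-R-4,R+4]^N$, some component of $\partial_jF$ has no zero on that cube. Split $v$ with all radii equal to $r$, fix one part, and call it $v$ again.

The axes of its tubes are finitely many disjoint parallel segments. Join them into one smooth embedded arc, and apply Lemma \ref{arc} to the image of this arc under $F$. We obtain a short $\Psi$ such that $\partial_1(\Psi F)_N$ has no zero on the axes. It then has no zero on the concentric tubes of some radius $r'\in(0,r)$.

We now contract the tubes to radius $r'$. For $j\ge2$, take a smooth function $s_j(x_j)$ that equals $\log(r'/r)\,(x_j-y_j)$ on each interval $|x_j-y_j|\le r$ occurring in a tube, and that is supported in the union of the intervals $|x_j-y_j|\le5r/4$. Let $\theta_j$ be a cutoff function of the other variables that equals $1$ on $[-R-2,R+2]^n$ and is supported in $(-R-3,R+3)^n$. Put
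\[
\Sigma_j=\exp(s_j\theta_je_j),\qquad\Sigma=\Sigma_2\cdots\Sigma_N .
\]
On each tube, $\Sigma$ preserves $x_1$ and contracts the cross-section linearly to radius $r'$.

We claim that $F\Sigma F^{-1}$ is short. Split $s_j\theta_j$ into tubes in the direction $e_j$, with radius $r$. Each of the $2^n$ parts is supported in finitely many disjoint closed boxes with sides less than $3r$. Sort these boxes into $N$ groups according to a component of $\partial_jF$ that has no zero on the box. The flow of the part is the product of the flows of the groups, and Lemma \ref{transv} applies to each group. This proves the claim.

We have $\Sigma_*(ve_1)=\tilde ve_1$, where $\tilde v=v\circ\Sigma^{-1}$ is supported in the tubes of radius $r'$. By Lemma \ref{transv}, the map $\Phi=(\Psi F)\exp(\tilde ve_1)(\Psi F)^{-1}$ is short. Hence so is
\[
F\exp(ve_1)F^{-1}=(F\Sigma F^{-1})^{-1}\,\Psi^{-1}\Phi\Psi\,(F\Sigma F^{-1}).
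\]

We have found a $K=K(N)$ such that $\B_K$ contains every orientation-preserving diffeomorphism of $\R^N$. For $f\in\F$, mollification of $f$ and Gronwall's inequality show that $S_f(T)$ is a locally uniform limit of such diffeomorphisms. Therefore $\s(\F)\subset\B_K$. Together with \eqref{incl}, this proves Theorem \ref{main}.\qed

\subsection{Proof of Theorems \ref{mainLp} and \ref{mainRes}}
\begin{proof}[Proof of Theorem \ref{mainLp}]
Li, Lin and Shen \cite{LLS23} proved that, for $N\ge2$ and $1\le p<\infty$, every continuous map $\R^N\to\R^N$ is a limit in $L^p(D;\R^N)$ of finite compositions of flows of fields $V(Bx+c)_+$ with $V,B\in\R^{N\times N}$ and $c\in\R^N$. After a change of time as in \eqref{incl}, these compositions belong to $\s(\F)$. Continuous maps are dense in $L^p(D;\R^N)$, so the result follows from Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainRes}]
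Choose $\exp(h_K)\circ\cdots\circ\exp(h_1)\in\s_K$ within $\epsilon/2$ of $S_f(T)$ on $D$. Each $h_k$ is Lipschitz, so the Euler approximations $(\id+h_k/m)^m$ converge locally uniformly to $\exp(h_k)$. Their compositions converge as well. Take $R_k=\id+h_k/m$ with $m$ large.
\end{proof}

\appendix
\section{Proof of Lemma \ref{arc}}\label{app}
First let $N\ge4$. The secant and tangent directions of $\Gamma$ form a null set in the unit sphere. After a rotation, the projection $\bar\Gamma$ to the first $n$ coordinates is therefore an embedding. Choose a smooth $\psi$ with $\psi(\bar\Gamma(t))=t-\Gamma_N(t)$. The shear by $\psi$ makes the last coordinate equal to $t$.

Now let $N=3$. Following the idea of Alexander's braiding theorem \cite{Ale23}, we make the arc wind around an axis, and we then slide it along a prolongation of itself. After each change, we denote the new arc again by $\Gamma(t)=(x(t),y(t),z(t))$. A $C^1$-small perturbation of the arc is induced by a map as in Lemma \ref{near}, so we may use general position.

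\emph{Step 1.} We may assume that the projection to the $(x,y)$-plane is an immersion whose only multiple points are finitely many transversal interior double points. Rotate small discs around these points so that both branches have $y'>0$ there. This planar diffeomorphism, times the identity in $z$, is a level map. After another perturbation, $y'$ has only simple interior zeros $t_1,\ldots,t_k$, and the values $x(t_i)$ are distinct. Translate the arc into $\{z<0\}$.

\emph{Step 2.} Choose a smooth $\mu(t)>0$ with $-\mu y'=z$ near the parameters of the double points. The function $-\mu y'-z$ vanishes near these parameters, so it equals $\psi(x(t),y(t))$ for some smooth $\psi$. After the shear by $\psi$, we have $z=-\mu y'$. Thus $z$ has simple zeros at the $t_i$, and $zy'<0$ elsewhere.

\emph{Step 3.} Take a smooth $\theta(x)$ that equals the sign of $z'(t_i)$ near $x(t_i)$, for every $i$. Take a bump function $\kappa$ with $\kappa(0)=1$ and $s\kappa'(s)\le0$. Let its support be so small that $z(t)\in\supp\kappa$ only in neighborhoods of the $t_i$ on which $\theta(x(t))$ is constant and $\theta z'>0$. The shear $y\mapsto y+C\theta(x)\kappa(z)$ adds $C\theta z'\,z\kappa'(z)\le0$ to $zy'$. For large $C$, we therefore have
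\[
zy'<0\ \text{ where }z\ne0,\qquad yz'>0\ \text{ where }z=0 .
\]

\emph{Step 4.} The coordinate map $z\mapsto e^{-\Lambda y^2}z$ changes $yz'-zy'$ into
\[
e^{-\Lambda y^2}\bigl(yz'-zy'-2\Lambda y^2zy'\bigr).
\]
The term $-y^2zy'$ is nonnegative. It vanishes only where $y=0$ or $z=0$, and there $yz'-zy'>0$. By compactness, the expression is positive for large $\Lambda$. The arc now avoids the $x$-axis, and the polar angle $\vartheta$ of $(y,z)$ has positive derivative. We use a real lift $\vartheta\in[\vartheta_0,\vartheta_1]$ as the parameter.

\emph{Step 5.} Fix $m\in\N$ with $\vartheta_0+2\pi m>\vartheta_1+1$. We prolong $\Gamma$ to a smooth embedded arc on $[\vartheta_0,\vartheta_1+2\pi m]$, still parametrized by the angle, with $x'>0$ for $\vartheta\ge\vartheta_1+1$. To do this, observe that the open half-plane of angle $\vartheta_1$ meets $\Gamma$ in finitely many points. Within this half-plane, and avoiding the other points, join $\Gamma(\vartheta_1)$ to a point whose $x$-coordinate exceeds all those on $\Gamma$. Traverse this path while the angle increases by a sufficiently small amount, let $x$ increase from then on, and round the corners.

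Extend $\Gamma'$ to a smooth field $Y$ such that $Y-\partial_\vartheta$ is tangent to the half-planes and has compact support off the axis. The diffeomorphisms
\[
\Phi_s=\exp(-2\pi ms\,\partial_\vartheta)\exp(2\pi ms\,Y)\qquad(0\le s\le1)
\]
preserve each half-plane and are supported in a fixed compact set off the axis. Moreover, $\Phi_1(\Gamma(\vartheta))=\Gamma(\vartheta+2\pi m)$ for $\vartheta\in[\vartheta_0,\vartheta_1]$, and $x'>0$ along this image. Once we know that $\Phi_1$ is short, a rotation taking $e_1$ to $e_3$ finishes the proof.

Take a smooth partition of unity $\chi_1+\chi_2+\chi_3=1$ on the circle, with each support in an open half-circle. For $j=0,\ldots,3$, let $\Psi_j$ act on the half-plane of angle $\vartheta$ as $\Phi_s$ with $s=\sum_{i\le j}\chi_i(\vartheta)$. Then $\Psi_0=\id$ and $\Psi_3=\Phi_1$. After a rotation about the axis, $\Psi_j\Psi_{j-1}^{-1}$ is compactly supported in $\{y>0\}$ and preserves $z/y$ there. Choose a smooth positive function $a(y)$ that equals $1/y$ on this support. Conjugation by the coordinate map $z\mapsto a(y)z$ turns $\Psi_j\Psi_{j-1}^{-1}$ into a level map. So $\Phi_1$ is a product of three short maps.\qed

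\begin{thebibliography}{99}
\bibitem{AKM} Y. Aizawa, M. Kimura and K. Matsui, Universal approximation properties for an ODENet and a ResNet: mathematical analysis and numerical experiments, arXiv:2101.10229.
\bibitem{Ale23} J. W. Alexander, A lemma on systems of knotted curves, Proc. Natl. Acad. Sci. USA 9 (1923), 93--95.
\bibitem{Are46} R. Arens, Topologies for homeomorphism groups, Amer. J. Math. 68 (1946), 593--610.
\bibitem{CT26} Y. Cai and X.-C. Tai, Universal approximation by neural flows with separation structure, arXiv:2612.39034.
\bibitem{CRBD18} R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, Neural ordinary differential equations, NeurIPS 2018.
\bibitem{CLLS25} J. Cheng, Q. Li, T. Lin and Z. Shen, Interpolation, approximation, and controllability of deep neural networks, SIAM J. Control Optim. 63 (2025), 625--649.
\bibitem{vdD98} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
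\bibitem{DM94} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994), 19--56.
\bibitem{DC23} Y. Duan and Y. Cai, A minimal control family of dynamical systems for universal approximation, arXiv:2312.12903.
\bibitem{Ela25} K. Elamvazhuthi, Quantitative flow approximation properties of narrow neural ODEs, arXiv:2503.04068.
\bibitem{GRB26} B. Geshkovski and D. Ruiz-Balet, Constructive conditional normalizing flows, arXiv:2602.08606.
\bibitem{HZRS16} K. He, X. Zhang, S. Ren and J. Sun, Deep residual learning for image recognition, CVPR 2016.
\bibitem{KMM24} M. Kimura, K. Matsui and Y. Mizuno, Universal approximation property of ODENet and ResNet with a single activation function, arXiv:2410.16709.
\bibitem{LLPS93} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993), 861--867.
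\bibitem{LLS23} Q. Li, T. Lin and Z. Shen, Deep learning via dynamical systems: an approximation perspective, J. Eur. Math. Soc. 25 (2023), 1671--1709.
\bibitem{LLZ26} Q. Liu, Q. L\"u and E. Zuazua, Autonomous flows: exact finite interpolation and uniform approximation obstructions, arXiv:2609.14002.
\bibitem{LSYZ21} J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021), 5465--5506.
\bibitem{MP99} V. Maiorov and A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999), 81--91.
\bibitem{RK25} H. Rouhvarzi and A. Kratsios, Autonomous-flow-based generation, arXiv:2511.09902.
\bibitem{RBZ23} D. Ruiz-Balet and E. Zuazua, Neural ODE control for classification, approximation, and transport, SIAM Rev. 65 (2023), 735--773.
\bibitem{SYZ21} Z. Shen, H. Yang and S. Zhang, Neural network approximation: three hidden layers are enough, Neural Networks 141 (2021), 160--173.
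\bibitem{TG23} P. Tabuada and B. Gharesifard, Universal approximation power of deep residual neural networks through the lens of control, IEEE Trans. Automat. Control 68 (2023), 2715--2728.
\bibitem{TITOIS20} T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda and M. Sugiyama, Coupling-based invertible neural networks are universal diffeomorphism approximators, NeurIPS 2020.
\bibitem{Yar21} D. Yarotsky, Elementary superexpressive activations, ICML 2021.
\bibitem{ZLZ23} S. Zhang, J. Lu and H. Zhao, On enhancing expressive power via compositions of single fixed-size ReLU network, ICML 2023.
\end{thebibliography}

\end{document}
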